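\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Stochastic Approximation and Repulsive Sets:\\ a Short Proof of Non Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bena\"{\i}m and Faure proved that a stochastic approximation process with non degenerate noise almost surely does not converge to a normally hyperbolic repulsive set, even when the invariant manifold carrying this set is only $C^1$. We give a short, self-contained proof of their theorem, in its general form as well as for Robbins--Monro algorithms and diffusions. The geometric part reduces to one compactness argument. The linearization of the process and the martingale central limit theorem are replaced by a Taylor expansion of $(r^2-\|z\|^2)_+^3$. As a by-product, the covariance of the noise no longer has to be a continuous function of the state.
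\end{abstract}

\noindent{\bfseries MSC2020 Subject classification:} 62L20, 37C50, 37C65, 37D10, 60G42.

\section{Introduction}

Consider a $C^1$ vector field $F$ on $\R^d$, a probability space with a filtration $(\cF_n)_n$, and adapted sequences $(x_n)_n$, $(U_n)_n$ in $\R^d$ related by
\begin{equation}\label{eq:RM}
x_{n+1}-x_n=\frac1{n+1}\bigl(F(x_n)+U_{n+1}\bigr).
\end{equation}
Our assumptions on this Robbins--Monro algorithm are as follows, where $\lambda_{\min}$ stands for the smallest eigenvalue.

\begin{hypothesis}\label{hyp:RM}\leavevmode
\begin{itemize}
\item[(i)] $F$ is globally Lipschitz, and $\E(U_{n+1}\mid\cF_n)=0$ for all $n$.
\item[(ii)] For some $q>2$, almost surely,
\[
\sup_n\E\bigl(\|U_{n+1}\|^q\mid\cF_n\bigr)<\infty,\qquad
\inf_n\lambda_{\min}\bigl(\E(U_{n+1}U_{n+1}^T\mid\cF_n)\bigr)>0 .
\]
\end{itemize}
\end{hypothesis}

\noindent Two results tie the long run behavior of such algorithms to the differential equation $\dot x=F(x)$.
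\begin{itemize}
\item[(a)] Almost every bounded sample path has an internally chain transitive limit set \cite{Ben96,BH96}.
\item[(b)] Convergence to a given normally hyperbolic repulsive set $\Gamma$ has probability zero.
\end{itemize}
Statement (b) goes back to Pemantle \cite{Pem90} for equilibria. The main theorem of Bena\"{\i}m and Faure \cite{BF} establishes it when the locally invariant manifold $S\supset\Gamma$ is merely $C^1$, which is the regularity available for cooperative systems. Their result consists of a general statement \cite[Theorem 3.9]{BF} and of its versions for diffusions and for (\ref{eq:RM}) \cite[Propositions 3.10 and 3.12]{BF}.\footnote{Numbers refer to the arXiv version of January 2010.} We prove all three non convergence statements, as Corollary \ref{cor:BF} and Propositions \ref{prop:diff} and \ref{prop:RM}, under the same or weaker assumptions.

The proof is simplified in three places. First, a rescaling argument shows directly that a pseudo orbit which stays near $\Gamma$ is as close to $S$ as its errors are small. No tubular neighborhood, smoothing of the unstable bundle or limit set theorem is needed.

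Secondly, we make no estimate of the probability of crossing a neighborhood of $S$. We derive instead two incompatible properties of almost every path converging to $\Gamma$: its distance to $S$ is at most of the order of the noise, and its normalized noise accumulates at every point of $\R^d$. These two steps occupy section \ref{sec:nonconv}.

The largest saving is in checking that the normalized noise of (\ref{eq:RM}) charges every ball. The appendix of \cite{BF} does so by linearizing the algorithm, passing to regular conditional distributions and applying a central limit theorem for martingale arrays with random limiting covariance. Only a lower bound is needed, and in our appendix one explicit test function provides it.

Section \ref{sec:coop} recalls the consequences for cooperative dynamics. It is the only part of the paper that relies on more than textbook results.

\section{Background, Notation and Examples}

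From now on $F$ is $C^1$ and generates a global flow $\Phi=\{\Phi_t\}_{t\in\R}$. We write $B(v,r)$ for an open ball, and $z_k\to\Gamma$ for $\dist(z_k,\Gamma)\to0$. Neighborhoods are open. If a map $g$ is $C^1$ near $p$, and if $p_i\to p$, $v_i\to v$ and $0<\eps_i\to0$, then
\begin{equation}\label{eq:C1}
g(p_i+\eps_iv_i)=g(p_i)+\eps_i\bigl(Dg(p)v+o(1)\bigr).
\end{equation}

All our processes will be observed at discrete times. Fix $h>0$, put $f=\Phi_h$, and let $(\sigma_k)_k$ be a deterministic positive sequence tending to $0$. Given a sequence $(z_k)_k$ adapted to a filtration $(\cG_k)_k$, its \emph{normalized noise} $(\xi_k)_k$ is defined by
\begin{equation}\label{eq:z}
z_{k+1}=f(z_k)+\sigma_k\xi_{k+1}.
\end{equation}

\begin{example}[Diffusions]\label{ex:diff}
Let $F$ be globally Lipschitz, let $W$ be a standard $(\cF_t)_t$-Brownian motion in $\R^d$, and let
\[
dX(t)=F(X(t))\,dt+\sqrt{\gamma(t)}\,dW_t ,
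\]
where $\gamma>0$ and $-\alpha\le\dot\gamma/\gamma\le-\beta$ for some constants $\alpha\ge\beta>0$. We take $z_k=X(k)$, $\cG_k=\cF_k$, $h=1$ and $\sigma_k=\sqrt{\gamma(k)}$.
\end{example}

\begin{example}[Robbins--Monro algorithms]\label{ex:RM}
For (\ref{eq:RM}) the natural time is $\log n$. We take $z_k=x_{2^k}$, $\cG_k=\cF_{2^k}$, $h=\log2$ and $\sigma_k=2^{-k/2}$.
\end{example}

\subsection{Two theorems of L\'evy}

The following facts can be found in \cite[14.2 and 12.15]{Wil91}.

\begin{theorem}\label{th:levy}\leavevmode
\begin{itemize}
\item[(i)] If $A\in\sigma(\bigcup_k\cG_k)$, then $\PP(A\mid\cG_k)\to\mathbf 1_A$ almost surely.
\item[(ii)] If $A_k\in\cG_{k+1}$ for all $k$, then, almost surely on $\{\sum_k\PP(A_k\mid\cG_k)=\infty\}$, infinitely many $A_k$ occur.
\end{itemize}
\end{theorem}

\section{Non convergence toward repulsive sets}\label{sec:nonconv}

Non convergence was established for unstable equilibria in \cite{Pem90,BD96}, for periodic orbits in \cite{BH95}, and for normally hyperbolic sets in \cite{Ben99}. Raimond and Tarr\`es \cite{RT23} correct and extend several of these results. Their theorem on normally hyperbolic sets uses the Lyapunov function of \cite{Ben99} and, like that paper, needs $C^{1+\nu}$ regularity with $\nu>1/2$. The recent work \cite{QMMZ26} allows degenerate noise, but it concerns equilibria and absolutely continuous initial laws. To our knowledge, \cite{BF} contains the only earlier proof for a $C^1$ manifold. We retain from it the idea of comparing the distance to the manifold with the size of all future errors, and the use of Theorem \ref{th:levy}(i).

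Let $S\subset\R^d$ be an embedded $C^1$ submanifold of dimension less than $d$, and let $\Gamma\subset S$ be compact and invariant under $\Phi$. Suppose that $S$ is \emph{locally invariant}: for some neighborhood $\mathcal U$ of $\Gamma$ and some $t_0>0$, we have $\Phi_t(\mathcal U\cap S)\subset S$ whenever $|t|\le t_0$.

\begin{definition}[\cite{Ben99,BF}]
The set $\Gamma$ is \emph{normally hyperbolic repulsive} if there are subspaces $E^u_p$, depending continuously on $p\in\Gamma$, and constants $c,\lambda>0$ such that
\begin{itemize}
\item[(i)] $\R^d=T_pS\oplus E^u_p$;
\item[(ii)] $D\Phi_t(p)E^u_p=E^u_{\Phi_t(p)}$ for $t\in\R$;
\item[(iii)] $\|D\Phi_t(p)w\|\ge ce^{\lambda t}\|w\|$ for $w\in E^u_p$ and $t\ge0$.
\end{itemize}
\end{definition}

\noindent Such a set is fixed in this section and in the appendix.

\begin{lemma}\label{lem:tangent}\leavevmode
\begin{itemize}
\item[(i)] If $p_i\in S$, $p_i\to p\in S$, $v_i\to v$ and $0<\eps_i\to0$, then
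\[
\dist(p_i+\eps_iv_i,S)/\eps_i\to\dist(v,T_pS).
\]
\item[(ii)] For each $t\ge0$, $\Phi_t$ sends all points of $S$ close enough to $\Gamma$ into $S$.
\item[(iii)] If $p\in\Gamma$ and $v\notin T_pS$, then $\dist(D\Phi_t(p)v,T_{\Phi_t(p)}S)\to\infty$ as $t\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Near $p$, $S$ is a graph over its tangent space. Hence a local $C^1$ diffeomorphism $\psi$ with $\psi(p)=0$ and $D\psi(p)=I$ straightens $S$ onto $T_pS$. The Lipschitz constants of $\psi$ and $\psi^{-1}$ on shrinking balls around $p$ and $0$ tend to $1$, so that $\dist(x,S)=(1+o(1))\dist(\psi(x),T_pS)$ as $x\to p$. Now apply (\ref{eq:C1}) to $\psi$, noting that $\psi(p_i)\in T_pS$.

(ii) An orbit starting close enough to $\Gamma$ stays in $\mathcal U$ up to time $t$, so local invariance can be iterated.

(iii) Let $w\ne0$ be the $E^u_p$ component of $v$. By (ii), $D\Phi_t(p)$ maps $T_pS$ into $T_{\Phi_t(p)}S$, so the distance is unchanged if $v$ is replaced by $w$. The vector $D\Phi_t(p)w$ lies in $E^u_{\Phi_t(p)}$ and its norm tends to infinity. By compactness, the angle between $E^u$ and $TS$ is bounded away from zero on $\Gamma$, and the claim follows.
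\end{proof}

The next lemma is the only place where repulsion is used. It is akin to Lipschitz shadowing \cite{Pil99}, which was applied to non convergence in \cite{Ben16}. Rescaling in order to reach the linearized equation is a familiar device in hyperbolic dynamics.

\begin{lemma}\label{lem:trap}
There exist a neighborhood $\cN$ of $\Gamma$ and $K>0$ such that every sequence $(y_j)_{j\ge0}$ in $\cN$ satisfies
\[
\sup_j\dist(y_j,S)\le K\sup_j\|y_{j+1}-f(y_j)\| .
\]
\end{lemma}

\begin{proof}
Otherwise, for each $i\ge1$ there is a sequence $(y^i_j)_j$ within distance $1/i$ of $\Gamma$ such that
\[
\eps_i:=\sup_j\dist(y^i_j,S)>i\,\sup_j\|y^i_{j+1}-f(y^i_j)\| .
\]
Note that $0<\eps_i\le1/i$. Keeping $\eps_i$ and dropping some initial terms, we may assume that $\dist(y^i_0,S)\ge\eps_i/2$. Write $y^i_0=p_i+\eps_iv_i$ with $p_i\in S$ and $\|v_i\|\le2$. Along a subsequence, $p_i\to p\in\Gamma$ and $v_i\to v$. The errors are $o(\eps_i)$, so (\ref{eq:C1}) and induction give, for each fixed $j$,
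\[
y^i_j=f^j(p_i)+\eps_i\bigl(Df^j(p)v+o(1)\bigr)\qquad(i\to\infty).
\]
By Lemma \ref{lem:tangent}(i) and (ii),
\[
\dist\bigl(Df^j(p)v,T_{f^j(p)}S\bigr)=\lim_i\dist(y^i_j,S)/\eps_i .
\]
This number is at least $1/2$ for $j=0$ and at most $1$ for every $j$, contradicting Lemma \ref{lem:tangent}(iii).
\end{proof}

\subsection{Non convergence: a criterion}

We return to the process (\ref{eq:z}).

\begin{hypothesis}\label{hyp:main}\leavevmode
\begin{itemize}
\item[(i)] For some $a>0$ and some neighborhood $\cN_0$ of $\Gamma$, the events
\[
H_k=\{\exists j\ge k:\ z_j\in\cN_0\text{ and }\|z_{j+1}-f(z_j)\|>a\sigma_k\}
\]
satisfy $\limsup_k\PP(H_k\mid\cG_k)<1$ almost surely.
\item[(ii)] For every open ball $O$, $\liminf_k\PP(\xi_{k+1}\in O\mid\cG_k)>0$ almost surely on $\{z_k\to\Gamma\}$.
\end{itemize}
\end{hypothesis}

\begin{theorem}\label{th:main}
Under Hypothesis \ref{hyp:main}, $\PP(z_k\to\Gamma)=0$.
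\end{theorem}

\begin{proof}
\emph{Step 1: a converging path stays close to $S$.} Take $\cN\subset\cN_0$ and $K$ as in Lemma \ref{lem:trap}. Put $R=Ka$ and $\Omega_m=\{z_j\in\cN\text{ for all }j\ge m\}$. For $k\ge m$, the lemma applied to $(z_{k+j})_j$ gives
\[
\Omega_m\cap\{\dist(z_k,S)>R\sigma_k\}\subset H_k .
\]
Thus $\PP(\Omega_m\mid\cG_k)\le\PP(H_k\mid\cG_k)$ on the $\cG_k$-measurable event $\{\dist(z_k,S)>R\sigma_k\}$. Almost surely on $\Omega_m$, the left side tends to $1$ by Theorem \ref{th:levy}(i), while the upper limit of the right side is less than $1$. Since $\{z_k\to\Gamma\}\subset\bigcup_m\Omega_m$, almost every path converging to $\Gamma$ satisfies
\begin{equation}\label{eq:close}
\dist(z_k,S)\le R\sigma_k\quad\text{for all large }k .
\end{equation}

\emph{Step 2: its noise accumulates everywhere.} The set $J=\{k:\sigma_{k+1}\le\sigma_k\}$ is infinite because $\sigma_k\to0$. For balls $O',O$ with rational centers and radii, apply Theorem \ref{th:levy}(ii) to $A_k=\{k\in J,\ z_k\in O',\ \xi_{k+1}\in O\}$. By Hypothesis \ref{hyp:main}(ii), almost every path converging to $\Gamma$ has the following property for all such balls: if $z_k\in O'$ for infinitely many $k\in J$, then $(z_k,\xi_{k+1})\in O'\times O$ for infinitely many $k\in J$.

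\emph{Step 3: no path does both.} Suppose that a path converging to $\Gamma$ has the properties of Steps 1 and 2. Fix a limit point $p\in\Gamma$ of $(z_k)_{k\in J}$, and let $v\in\R^d$ be arbitrary. By Step 2, $(z_k,\xi_{k+1})\to(p,v)$ along a subsequence of $J$. By (\ref{eq:close}) we can write $z_k=p_k+\sigma_ku_k$ with $p_k\in S$ and $\|u_k\|\le2R$, and we may assume that $u_k\to u$. Then (\ref{eq:C1}) and (\ref{eq:z}) give
\[
z_{k+1}=f(p_k)+\sigma_k\bigl(Df(p)u+v+o(1)\bigr).
\]
Moreover $\dist(z_{k+1},S)\le R\sigma_{k+1}\le R\sigma_k$. By Lemma \ref{lem:tangent}(i) and (ii), $Df(p)u+v$ is within distance $R$ of $T_{f(p)}S$. Hence
\[
\dist(v,T_{f(p)}S)\le R+2R\|Df(p)\|\quad\text{for every }v\in\R^d .
\]
This is impossible, since $T_{f(p)}S$ is a proper subspace.
\end{proof}

We can now recover \cite[Theorem 3.9]{BF}. For a continuous path $X$, set
\[
d_X(s,T)=\sup_{0\le u\le T}\|X(s+u)-\Phi_u(X(s))\| .
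\]

\begin{corollary}[Bena\"{\i}m and Faure]\label{cor:BF}
Let $X$ be a continuous $(\cF_t)_t$-adapted process, and $\omega$ a function such that
\[
\PP\Bigl(\sup_{s\ge t}d_X(s,T)\ge\delta\Bigm|\cF_t\Bigr)\le\omega(t,\delta,T)\qquad(t\ge0,\ \delta,T>0).
\]
Suppose that a positive function $\gamma(t)\to0$ and an adapted process $Y$ satisfy:
\begin{itemize}
\item[(i)] for each $\eps>0$, almost surely,
\[
\lim_{t\to\infty}\PP\Bigl(\Bigl\|\frac{X(t+1)-\Phi_1(X(t))}{\sqrt{\gamma(t)}}-Y(t+1)\Bigr\|\ge\eps\Bigm|\cF_t\Bigr)=0;
\]
\item[(ii)] for each nonempty open $O$, $\liminf_{t}\PP(Y(t+1)\in O\mid\cF_t)>0$ almost surely;
\item[(iii)] $\limsup_{t}\omega(t,a\sqrt{\gamma(t)},T)<1$ for some $a,T>0$.
\end{itemize}
Then $\PP(X(t)\to\Gamma)=0$.
\end{corollary}

\begin{proof}
Take $z_k=X(k)$, $\cG_k=\cF_k$, $h=1$ and $\sigma_k=\sqrt{\gamma(k)}$. By (i),
\[
\PP(\xi_{k+1}\in B(v,2r)\mid\cG_k)\ge\PP(Y(k+1)\in B(v,r)\mid\cG_k)-o(1),
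\]
so (ii) gives Hypothesis \ref{hyp:main}(ii).

Fix a bounded neighborhood $\cN_0$ of $\Gamma$ and an integer $m\ge1/T$. Suppose that $z_j\in\cN_0$ and $\sup_{s\ge j}d_X(s,T)\le\delta\le1$. Each of the points $X(j+l/m)$, $1\le l\le m$, is then within $\delta$ of the image of the preceding one under $\Phi_{1/m}$. This map is Lipschitz on bounded sets, so induction on $l$ gives $\|z_{j+1}-f(z_j)\|\le K'\delta$, where $K'$ depends only on $F$, $\cN_0$ and $m$. Define $H_k$ with $K'a$ in place of $a$. Once $a\sigma_k\le1$ we get $\PP(H_k\mid\cG_k)\le\omega(k,a\sigma_k,T)$, so (iii) gives Hypothesis \ref{hyp:main}(i).
\end{proof}

In \cite{BF} the two examples are treated through the conditions of Corollary \ref{cor:BF}. It is enough, and easier, to check Hypothesis \ref{hyp:main}.

\begin{proposition}\label{prop:diff}
The diffusion of Example \ref{ex:diff} satisfies Hypothesis \ref{hyp:main}. Hence $\PP(X(t)\to\Gamma)=0$.
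\end{proposition}

\begin{proposition}\label{prop:RM}
Under Hypothesis \ref{hyp:RM}, the algorithm (\ref{eq:RM}) satisfies
\[
\PP(x_n\to\Gamma)=0 .
\]
\end{proposition}

\noindent Both are proved in the appendix.

\begin{remark}
The interpolated process considered in \cite{BF} passes through every $x_n$, so Proposition \ref{prop:RM} applies to it as well. Two assumptions of \cite{BF} are not needed here: that $\log\gamma$ be subadditive, and that $\E(U_{n+1}U_{n+1}^T\mid\cF_n)$ be a continuous function of $x_n$.
\end{remark}

\section{Application to cooperative dynamics and supermodular games}\label{sec:coop}

This section repeats the deduction made in \cite[section 4]{BF}. Suppose that $F$ is $C^2$, has a global attractor, and is \emph{cooperative} and \emph{irreducible}: every $DF(x)$ is an irreducible matrix with nonnegative off-diagonal entries. Let $\mathcal E^-$ be the set of equilibria at which no eigenvalue of $DF$ has positive real part. An \emph{ordered arc} is a point or an arc that is totally ordered coordinatewise. A compact invariant set is \emph{internally chain transitive} if the flow restricted to it has no proper attractor. We quote three results.
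\begin{itemize}
\item[(A)] If a continuous path $X$ is bounded and $d_X(t,T)\to0$ for all $T$, its limit set is internally chain transitive \cite{BH96}.
\item[(B)] There are countably many normally hyperbolic repulsive sets such that every internally chain transitive set either lies in one of them or is an ordered arc in $\mathcal E^-$. See \cite[Proposition 3.2, Theorem 3.3 and the proof of Theorem 2.1]{Ben00}, which builds on \cite{Hir99,Ter96}.
\item[(C)] If $F$ is real analytic, every ordered arc of equilibria is a point \cite{Jia91}.
\end{itemize}

\begin{corollary}[Bena\"{\i}m and Faure]\label{cor:coop}
Consider the process of Proposition \ref{prop:diff}, of Proposition \ref{prop:RM}, or of Corollary \ref{cor:BF} with $\omega(t,\delta,T)\to0$ for all $\delta,T$. Almost every bounded path has as its limit set an ordered arc in $\mathcal E^-$. This arc is a point when $F$ is real analytic.
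\end{corollary}

\begin{proof}
Statement (A) applies to almost every bounded path. For the diffusion, see \cite[Proposition 7.4]{Ben99}. For the interpolated algorithm, use \cite[Proposition 4.1]{Ben99} and the almost sure convergence of $\sum_nU_n/n$. In the third case it follows from $\omega\to0$. By section \ref{sec:nonconv}, each of the countably many sets in (B) contains the limit set of a bounded path with probability zero. We conclude by (B) and (C).
\end{proof}

Boundedness is required by (A), and is implicit in \cite[Theorem 4.4]{BF}. It is automatic for stochastic fictitious play. In a strictly supermodular game, the mean dynamics of that process is conjugate to a cooperative irreducible one \cite{HS02}, and its convergence is derived in \cite[section 5]{BF} from the Robbins--Monro case. Proposition \ref{prop:RM} can replace \cite[Proposition 3.12]{BF} in that derivation with no other change.

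\section{Appendix}

Fix a bounded neighborhood $\cN_0$ of $\Gamma$. Hypothesis \ref{hyp:main}(i) holds as soon as, for some constant $C$ and all $k$,
\begin{equation}\label{eq:L2}
\sum_{j\ge k}\sigma_j^2\le C\sigma_k^2,\qquad
\E\bigl(\|\xi_{k+1}\|^2\mid\cG_k\bigr)\le C\ \text{ on }\{z_k\in\cN_0\}.
\end{equation}
Indeed, Chebyshev's inequality then gives $\PP(H_k\mid\cG_k)\le\sum_{j\ge k}C\sigma_j^2/(a\sigma_k)^2\le C^2/a^2$, and we take $a=2C$. In both examples $\sigma_{k+1}/\sigma_k$ is bounded by a constant less than $1$, so the first half of (\ref{eq:L2}) holds.

For Hypothesis \ref{hyp:main}(ii) we use, for $r>0$, the function
\[
\varphi(z)=(r^2-\|z\|^2)_+^3 .
\]
It is $C^2$, its Hessian is bounded and Lipschitz, and $0\le\varphi\le\varphi(0)\mathbf 1_{B(0,r)}$. Barriers of this kind, moved along a segment, are classical for parabolic equations with measurable coefficients \cite{KS80}. For the use of test functions from that theory with discrete martingales, see \cite{AZ16}.

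\begin{lemma}\label{lem:barrier}
Given $r>0$ and $M\ge1$, there is $\kappa>0$ such that
\[
\langle b,\nabla\varphi(z)\rangle+\tfrac12\tr\bigl(QD^2\varphi(z)\bigr)\ge-\kappa\varphi(z)
\]
for all $z,b\in\R^d$ with $\|b\|\le M(1+\|z\|)$ and all symmetric $Q$ with $I/M\le Q\le MI$.
\end{lemma}

\begin{proof}
Both sides vanish if $\|z\|\ge r$. Otherwise put $g=r^2-\|z\|^2>0$. Since $\langle Qz,z\rangle\ge(r^2-g)/M$, the left side equals
\[
12g\langle Qz,z\rangle-g^2\bigl(6\langle b,z\rangle+3\tr Q\bigr)\ \ge\ c_1g-c_2g^2\ \ge\ -\frac{c_2^2}{4c_1}\,g^3,
\]
where $c_1=12r^2/M$ and $c_2=12/M+6Mr(1+r)+3dM$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:diff}}

Let $L$ be a Lipschitz constant of $F$. Fix a ball $B(v,r)$, and set
\[
Z_s=\frac{X(k+s)-\Phi_s(X(k))}{\sigma_k}-sv\qquad(0\le s\le1).
\]
Then $Z_0=0$, $Z_1=\xi_{k+1}-v$ and $dZ_s=b_s\,ds+\theta_s\,dW_{k+s}$, where
\[
\|b_s\|\le L\|Z_s\|+(L+1)\|v\|,\qquad\theta_s^2=\gamma(k+s)/\gamma(k)\in[e^{-\alpha},1].
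\]
For $v=0$, the inequalities of Gronwall and Doob give $\E(\|\xi_{k+1}\|^2\mid\cG_k)\le4de^{2L}$, which proves (\ref{eq:L2}). For any $v$, It\^o's formula and Lemma \ref{lem:barrier} show that $e^{\kappa s}\varphi(Z_s)$ is a submartingale, with $\kappa$ independent of $k$. Hence
\[
\PP(\xi_{k+1}\in B(v,r)\mid\cG_k)\ge\E(\varphi(Z_1)\mid\cG_k)/\varphi(0)\ge e^{-\kappa}.
\]
Thus Hypothesis \ref{hyp:main} holds, and Theorem \ref{th:main} applies. \qed

\subsection{Proof of Proposition \ref{prop:RM}}

Write $\E_j=\E(\,\cdot\mid\cF_j)$. We may assume that $q\le3$ and that, for a deterministic $M\ge1$ and all $j$,
\begin{equation}\label{eq:M}
\E_j\|U_{j+1}\|^q\le M,\qquad\E_j(U_{j+1}U_{j+1}^T)\ge I/M .
\end{equation}
Indeed, from the first index $j$ at which (\ref{eq:M}) fails, replace $U_{j+1},U_{j+2},\dots$ by independent standard Gaussian vectors, on an enlarged space. For large $M$ the new algorithm satisfies (\ref{eq:M}) and Hypothesis \ref{hyp:RM}. It coincides with the old one with probability tending to $1$ as $M\to\infty$.

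We check Hypothesis \ref{hyp:main} for Example \ref{ex:RM}. Fix a ball $B(v,r)$, let $n=2^k$, and work on the event $\{x_n\in\cN_0\}$. The constants $C$, and those implied by $O(\cdot)$, are deterministic and independent of $n$ and $j$. For $n\le j\le2n$ put
\[
y_j=\Phi_{\log(j/n)}(x_n),\qquad Z_j=\sqrt n\,(x_j-y_j)-\frac{j-n}{n}\,v ,
\]
so that $Z_n=0$ and $Z_{2n}=\xi_{k+1}-v$. As $F$ is Lipschitz and $\cN_0$ is bounded, $y_{j+1}-y_j=F(y_j)/(j+1)+O(n^{-2})$ for $n\le j<2n$. Subtracting this from (\ref{eq:RM}) gives
\begin{equation}\label{eq:Z}
Z_{j+1}-Z_j=\frac{b_j}{n}+\frac{V_{j+1}}{\sqrt n},
\end{equation}
where
\[
V_{j+1}=\frac n{j+1}U_{j+1},\qquad
b_j=\frac n{j+1}\sqrt n\,\bigl(F(x_j)-F(y_j)\bigr)-v+O(n^{-1/2}).
\]
The vector $b_j$ is $\cF_j$-measurable and $\|b_j\|\le C(1+\|Z_j\|)$. Also $\E_jV_{j+1}=0$, $\E_j\|V_{j+1}\|^q\le M$, and $Q_j=\E_j(V_{j+1}V_{j+1}^T)$ lies between $I/(4M)$ and $MI$.

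\medskip\noindent\emph{Condition (i).} Take $v=0$. By (\ref{eq:Z}),
\[
1+\E_j\|Z_{j+1}\|^2=1+\Bigl\|Z_j+\frac{b_j}n\Bigr\|^2+\frac{\tr Q_j}n\le\Bigl(1+\frac Cn\Bigr)\bigl(1+\|Z_j\|^2\bigr).
\]
After $n$ steps we get $\E_n\|\xi_{k+1}\|^2\le e^C$, which proves (\ref{eq:L2}).

\medskip\noindent\emph{Condition (ii).} Since $D^2\varphi$ is bounded and Lipschitz, the remainder in the second order Taylor expansion of $\varphi(z+w)$ is at most $C\min(\|w\|^2,\|w\|^3)\le C\|w\|^q$ in absolute value. On $\{\|Z_j\|<r\}$ we have $\|b_j\|\le C$, so the increment $w=Z_{j+1}-Z_j$ satisfies
\[
\E_jw=b_j/n,\qquad\E_j(ww^T)=Q_j/n+O(n^{-2}),\qquad\E_j\|w\|^q\le Cn^{-q/2}.
\]
Therefore, by Lemma \ref{lem:barrier}, for a constant $\kappa$ independent of $n$ and $j$,
\begin{align*}
\E_j\varphi(Z_{j+1})
&\ge\varphi(Z_j)+\frac1n\Bigl(\langle b_j,\nabla\varphi(Z_j)\rangle+\tfrac12\tr\bigl(Q_jD^2\varphi(Z_j)\bigr)\Bigr)-Cn^{-q/2}\\
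&\ge\Bigl(1-\frac\kappa n\Bigr)\varphi(Z_j)-Cn^{-q/2}.
\end{align*}
The resulting bound also holds on $\{\|Z_j\|\ge r\}$, because there $\varphi(Z_j)=0$. For $n>\kappa$, iterating it $n$ times yields
\[
\PP(\xi_{k+1}\in B(v,r)\mid\cG_k)\ge\frac{\E_n\varphi(Z_{2n})}{\varphi(0)}\ge\Bigl(1-\frac\kappa n\Bigr)^n-Cn^{1-q/2}.
\]
The right side tends to $e^{-\kappa}>0$ because $q>2$. On $\{z_k\to\Gamma\}$ we have $z_k\in\cN_0$ for all large $k$, so condition (ii) holds.

Theorem \ref{th:main} now gives $\PP(x_n\to\Gamma)\le\PP(x_{2^k}\to\Gamma)=0$. \qed

\begin{thebibliography}{99}

\bibitem{AZ16} Armstrong, S. N. and Zeitouni, O. (2016). Local asymptotics for controlled martingales. \emph{Ann. Appl. Probab.} 26. arXiv:1402.2402.

\bibitem{Ben96} Bena\"{\i}m, M. (1996). A dynamical system approach to stochastic approximations. \emph{SIAM J. Control Optim.} 34, 437--472.

\bibitem{Ben99} Bena\"{\i}m, M. (1999). Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, 1--68.

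\bibitem{Ben00} Bena\"{\i}m, M. (2000). Convergence with probability one of stochastic approximation algorithms whose average is cooperative. \emph{Nonlinearity} 13, 601--616.

\bibitem{Ben16} Bena\"{\i}m, M. (2016). On strict convergence of stochastic gradients. arXiv:1610.03278.

\bibitem{BF} Bena\"{\i}m, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. \emph{Ann. Appl. Probab.} 22, 2133--2164. arXiv:1001.4871.

\bibitem{BH95} Bena\"{\i}m, M. and Hirsch, M. W. (1995). Dynamics of Morse--Smale urn processes. \emph{Ergodic Theory Dynam. Systems} 15, 1005--1030.

\bibitem{BH96} Bena\"{\i}m, M. and Hirsch, M. W. (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. \emph{J. Dynam. Differential Equations} 8, 141--176.

\bibitem{BD96} Brandi\`ere, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 395--427.

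\bibitem{Hir99} Hirsch, M. W. (1999). Chain transitive sets for smooth strongly monotone dynamical systems. \emph{Dynam. Contin. Discrete Impuls. Systems} 5, 529--543.

\bibitem{HS02} Hofbauer, J. and Sandholm, W. H. (2002). On the global convergence of stochastic fictitious play. \emph{Econometrica} 70, 2265--2294.

\bibitem{Jia91} Jiang, J. F. (1991). Attractors in strongly monotone flows. \emph{J. Math. Anal. Appl.} 162, 210--222.

\bibitem{KS80} Krylov, N. V. and Safonov, M. V. (1981). A certain property of solutions of parabolic equations with measurable coefficients. \emph{Math. USSR-Izv.} 16, 151--164.

\bibitem{Pem90} Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 698--712.

\bibitem{Pil99} Pilyugin, S. Yu. (1999). \emph{Shadowing in Dynamical Systems}. Lecture Notes in Math. 1706, Springer.

\bibitem{QMMZ26} Qiu, J., Ma, B., Milzarek, A. and Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001.

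\bibitem{RT23} Raimond, O. and Tarr\`es, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

\bibitem{Ter96} Tere\v s\v c\'ak, I. (1996). Dynamics of $C^1$ smooth strongly monotone discrete-time dynamical systems. Preprint.

\bibitem{Wil91} Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.

\end{thebibliography}

\end{document}
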